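\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Unif}{\mathrm{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\n}{^{(n)}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mx}{\bm{x}}
\newcommand{\mv}{\bm{v}}
\newcommand{\mw}{\bm{w}}
\newcommand{\mz}{\bm{z}}
\newcommand{\me}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\bj}{{\bm{j}}}
\newcommand{\fF}{\mathbf{F}}
\newcommand{\fJ}{\mathbf{J}}
\newcommand{\kG}{\mathfrak{G}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tA}{\widetilde{A}}
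\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lnorm}[1]{\lVert #1\rVert_{\mathsf{L}^2}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\LARGE On the H\'ajek representation of center-outward\\ rank tests of vector independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Center-outward ranks and signs turn many measures of dependence between random vectors into distribution-free test statistics. The large-sample theory of these statistics rests on the multivariate H\'ajek representation of Shi, Hallin, Drton, and Han: under independence, replacing the ranks with their population versions changes a generalized symmetric covariance by $o_{\P}(n^{-1})$. We give a short proof of this theorem, for kernels of every order and for arbitrary absolutely continuous marginals. The statistic is an inner product of two independent arrays, and interchanging two sample labels shows that such an inner product is at most a constant times $n^{-1}$ times the product of the norms of its factors. The representation follows by bilinearity. No Hoeffding decomposition and no moment formula for permutation statistics is needed. The proof gives a finite-sample bound, drops the assumptions on projected kernels, and needs only first moments of the scores. We also show that the original statement omits a condition on the scores, which its proof uses in a stronger form and without which it fails.
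\end{abstract}

\section{Introduction}\label{sec:intro}

Ranks are dependent, and a classical way around this is to show that a rank statistic is close to a function of independent variables. For linear rank statistics, the argument of \citet{Hajek1961} comes down to a variance inequality and the mean-square convergence of a single score. This paper shows that the same is true for the degenerate, higher-order statistics used in testing independence of random vectors.

\subsection{Rank tests of vector independence and their oracle versions}

Suppose we observe $n$ independent copies of $(\mX_1,\mX_2)$, where $\mX_k$ is absolutely continuous on $\R^{d_k}$, and wish to test whether $\mX_1$ and $\mX_2$ are independent. Optimal matching of each marginal sample to a fixed grid yields multivariate ranks whose distribution does not involve the marginals \citep{CGHH2017,Hallin2021}. \citet{SDH2022} and \citet{DebSen2023} obtained consistent distribution-free tests by computing the distance covariance of \citet{Szekely2007} from such ranks. Building on \citet{Weihs2018}, \citet{SHDH2022} extended the construction to scored ranks and to \emph{generalized symmetric covariances} (GSCs), a class that also contains multivariate versions of Hoeffding's $D$, Blum--Kiefer--Rosenblatt's $R$, and Bergsma--Dassios--Yanagimoto's $\tau^*$.

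The main result of \citet[Theorems~5.1 and~5.2]{SHDH2022} compares the rank statistic $\tW\n$ with an oracle $W\n$ that uses the population transport maps. It states that, under independence,
\begin{equation}\label{eq:rep}
\tW\n-W\n=o_{\P}(n^{-1}).
\end{equation}
Since $W\n$ is an ordinary U-statistic, limiting null distributions and local power can then be studied with standard tools. The difficulty in \eqref{eq:rep} is the rate: the error has to be $o_\P(n^{-1})$, although no rate of convergence is assumed for the ranks themselves.

\subsection{Existing proofs}

\citet{SHDH2022} expand $\tW\n$ and $W\n$ in Hoeffding decompositions with respect to two different product measures. They match the second-order terms through three separate moment calculations, one of which uses the variance formula of \citet{Barbour1986}. For the higher-order terms of $\tW\n$, they refer to a combinatorial argument in the supplement of \citet{SDH2022}.

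Later representations concern particular statistics. \citet{SDHH2021} treat quadrant, Spearman, Kendall, and score statistics, \citet{Niu2022} the empirical process underlying a joint rank distance covariance, and \citet{DGS2024} a graph-based measure of association. We know of no proof of \eqref{eq:rep} for general GSCs other than the original one.

\subsection{Contribution of this paper}

We prove \eqref{eq:rep} without decomposing either statistic. Both are inner products, $\tW\n=\langle\tA_1,\tA_2\rangle$ and $W\n=\langle A_1,A_2\rangle$, of arrays that depend on one marginal sample each, and so
\begin{equation}\label{eq:bilinear}
\tW\n-W\n=\langle\tA_1-A_1,\tA_2\rangle+\langle A_1,\tA_2-A_2\rangle .
\end{equation}
The arrays are exchangeable and change sign under two disjoint transpositions of their indices. These two properties alone produce a factor $n^{-1}$ (Lemma~\ref{lem:key}), and they are shared by the differences $\tA_k-A_k$. It then suffices that a single entry of $\tA_k-A_k$ tend to zero in mean square. Apart from textbook probability, the only result used without proof is the theorem of \citet{McCann1995} on which the definition of center-outward ranks is based.

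The ingredients have precedents. Applying a variance inequality to a difference of scores is H\'ajek's idea; see also \citet[Chap.~V]{HajekSidak1967}. Lemma~\ref{lem:key} is a version, for exchangeable arrays, of the counting of overlapping index tuples by which \citet{Kim2022} bound permutation variances of fourth-order U-statistics; see \citet{Berrett2021} for related bounds and \citet{Zhang2026} for exact formulas for U-centered arrays. The convergence of the ranks is known, and our bound for Lipschitz kernels is familiar for distance covariance \citep{Lyons2013,Janson2019}. Our contribution is to apply the counting argument to the undecomposed differences in \eqref{eq:bilinear}, which handles all orders at once.

One qualification is needed. For unbounded Lipschitz kernels we assume that the averages of the scores over the grid converge to their integral. This is not among the hypotheses printed in \citet{SHDH2022}. However, their proof uses the stronger statement for squared scores, and without some such condition \eqref{eq:rep} is false. The condition holds for bounded scores and for monotone integrable scores on the grids they use, and for distance covariance it follows from the printed hypotheses. Section~\ref{sec:conditions} gives the details and also specifies the sense in which bounded kernels must be almost everywhere continuous.

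\paragraph*{Outline of the paper}
Section~\ref{sec:gsc} writes sample GSCs as inner products and states the key inequality. Section~\ref{sec:ranks} records the two properties of center-outward ranks that we need. Section~\ref{sec:rep} contains the representation and compares its conditions with the original ones. Proofs are in Appendix~\ref{app:proofs}, where Sections~\ref{pf:key}, \ref{pf:ranks}, and~\ref{pf:main} make up the entire proof of \eqref{eq:rep}. Appendix~\ref{app:aux} gives two counterexamples.

\paragraph*{Notation}
For $n\ge m$, let $I^n_m$ be the set of tuples $\bi=(i_1,\dots,i_m)$ of distinct elements of $\{1,\dots,n\}$, and let $(n)_m$ be its cardinality. A permutation $\pi$ of $\{1,\dots,n\}$ acts by $\pi\bi:=(\pi(i_1),\dots,\pi(i_m))$. We write $\norm{\cdot}$ for the Euclidean norm, $\Lnorm{Z}:=(\E Z^2)^{1/2}$, and $\rightsquigarrow$ for convergence in distribution. The open unit ball of $\R^d$ is $\bS_d$. The spherical uniform distribution $\Unif_d$ on $\bS_d$ has a uniform direction and an independent radius that is uniform on $[0,1)$; it has the same null sets as Lebesgue measure on $\bS_d$. All kernels are Borel measurable.

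\section{Generalized symmetric covariances}\label{sec:gsc}

Fix $m\ge4$. For a kernel $f:(\R^d)^m\to\R$, put
\begin{align*}
f^*(\mw_1,\dots,\mw_m):=\;&f(\mw_1,\mw_2,\mw_3,\mw_4,\dots)-f(\mw_4,\mw_2,\mw_3,\mw_1,\dots)\\
&-f(\mw_1,\mw_3,\mw_2,\mw_4,\dots)+f(\mw_4,\mw_3,\mw_2,\mw_1,\dots),
\end{align*}
where $\mw_5,\dots,\mw_m$ stay in place. This is the signed sum of $f$ over the group generated by the transpositions $(1~4)$ and $(2~3)$, which is denoted $H^m_*$ in \citet{SHDH2022}.

\begin{definition}[Sample generalized symmetric covariance]\label{def:gsc}
For arrays $A$ and $B$ indexed by $I^n_m$, let
\[
\langle A,B\rangle:=\frac1{(n)_m}\sum_{\bi\in I^n_m}A(\bi)B(\bi).
\]
Given kernels $f_k:(\R^{d_k})^m\to\R$, the \emph{sample GSC} of the points $(\mw_{1i},\mw_{2i})$, $i=1,\dots,n$, is the inner product of the two arrays $\bi\mapsto f_k^*(\mw_{ki_1},\dots,\mw_{ki_m})$, $k=1,2$.
\end{definition}

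\begin{example}
Taking $m=4$ and $f_k=\norm{\mw_1-\mw_2}/2$ gives the unbiased estimator of squared distance covariance. This kernel is Lipschitz but unbounded. The multivariate versions of $D$, $R$, and $\tau^*$ in \citet[Example~2.1]{SHDH2022} have bounded but discontinuous kernels of orders $5$, $6$, and $4$.
\end{example}

\begin{definition}[Exchangeable and alternating arrays]
A random array $A$ indexed by $I^n_m$ is \emph{exchangeable} if $[A(\pi\bi)]_{\bi}$ has the same joint distribution as $[A(\bi)]_{\bi}$ for every permutation $\pi$. In that case, $\Lnorm{A}$ denotes the common $\mathsf L^2$-norm of its entries. The array is \emph{alternating} if $A(\bi)$ changes sign when $i_1$ and $i_4$ are interchanged, and also when $i_2$ and $i_3$ are interchanged.
\end{definition}

The arrays in Definition~\ref{def:gsc} are alternating. The rate in \eqref{eq:rep} comes from the following inequality.

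\begin{lemma}\label{lem:key}
Let $A$ and $B$ be independent, exchangeable, alternating arrays with square-integrable entries. Then
\[
\Lnorm{\langle A,B\rangle}\le\frac{2m}{n}\,\Lnorm{A}\,\Lnorm{B}.
\]
\end{lemma}

\section{Center-outward ranks and signs}\label{sec:ranks}

Let $\P$ be an absolutely continuous distribution on $\R^d$. A subset of $\R^d\times\R^d$ is \emph{cyclically monotone} if $\sum_{j=1}^p\mx_j^\top(\mv_j-\mv_{j+1})\ge0$, with $\mv_{p+1}:=\mv_1$, for any finitely many distinct points $(\mx_1,\mv_1),\dots,(\mx_p,\mv_p)$ in it. We use the following form of the theorem of \citet[Main Theorem and Corollary~14]{McCann1995}, which involves no moment assumption.
\begin{quote}
There is a $\P$-a.s.\ unique gradient of a convex function, $\fF_\pm$, that pushes $\P$ forward to $\Unif_d$. Moreover, if $\mX\sim\P$, $\mV\sim\Unif_d$, and the distribution of $(\mX,\mV)$ has cyclically monotone support, then $\mV=\fF_\pm(\mX)$ almost surely.
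\end{quote}
The map $\fF_\pm$ is called the \emph{center-outward distribution function} of $\P$.

By \emph{grids} we mean sets $\kG\n$ of $n$ points in $\bS_d$ whose uniform distributions converge weakly to $\Unif_d$. The \emph{standard grids} used by \citet{SHDH2022} are an instance. There, $n=n_Rn_S+n_0$ with $0\le n_0<\min\{n_R,n_S\}$, and the grid consists of the points at radii $r/(n_R+1)$, $r=1,\dots,n_R$, on $n_S$ asymptotically equidistributed rays, together with $n_0$ points of norm at most $1/(2n_R+2)$. Both $n_R$ and $n_S$ tend to infinity, except that $n_S=2$ when $d=1$. We treat grids as deterministic; grids drawn independently of the data are covered by conditioning on them.

\begin{definition}[Center-outward ranks and signs]
Let $\mX_1,\mX_2,\dots$ be independent with distribution $\P$. The \emph{sample center-outward distribution function} $\fF_\pm\n$ is the bijection from $\{\mX_1,\dots,\mX_n\}$ to $\kG\n$ that minimizes $\sum_{i=1}^n\norm{\mX_i-\fF_\pm\n(\mX_i)}^2$. The norm and the direction of $\fF_\pm\n(\mX_i)$ are the (rescaled) \emph{rank} and the \emph{sign} of $\mX_i$.
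\end{definition}

\begin{proposition}\label{prop:ranks}
Put $\mU_i:=\fF_\pm(\mX_i)$ and $\mU_i\n:=\fF\n_\pm(\mX_i)$. Then
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
\item\label{ranks:exch} the pairs $(\mU_i,\mU_i\n)$, $i=1,\dots,n$, are almost surely well defined and are exchangeable;
\item\label{ranks:conv} $\E\norm{\mU_i\n-\mU_i}\to0$ for every fixed $i$.
\end{enumerate}
\end{proposition}

Both facts are known; see \citet{Hallin2021}, \citet[Theorem~2.1]{DebSen2023}, and \citet[Theorem~2.1]{DBS2021}. The last of these also treats functions of several ranks. For completeness we include the usual compactness proof, which goes back to \citet{McCann1995}.

\section{Asymptotic representation}\label{sec:rep}

\subsection{Rank-based and oracle statistics}

From now on, $(\mX_{1i},\mX_{2i})$, $i\ge1$, are independent copies of a pair $(\mX_1,\mX_2)$ with absolutely continuous marginals. For $k=1,2$, let $\mU_{ki}$ and $\mU_{ki}\n$ be obtained as in Proposition~\ref{prop:ranks} from the $k$th marginal sample and grids $\kG_k\n$. A \emph{score function} is a continuous map $J_k:[0,1)\to[0,\infty)$. It acts on $\bS_{d_k}$ through $\fJ_k(\bu):=J_k(\norm{\bu})\bu/\norm{\bu}$, with $\fJ_k(\bm0):=\bm0$. Write
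\[
\mY_{ki}\n:=\fJ_k(\mU_{ki}\n)\qquad\text{and}\qquad\mY_{ki}:=\fJ_k(\mU_{ki}).
\]

\begin{definition}[Rank-based and oracle sample GSCs]
For $\bi\in I^n_m$, let
\[
\tA_k(\bi):=f_k^*(\mY\n_{ki_1},\dots,\mY\n_{ki_m})\qquad\text{and}\qquad A_k(\bi):=f_k^*(\mY_{ki_1},\dots,\mY_{ki_m}).
\]
The \emph{rank-based sample GSC} is $\tW\n:=\langle\tA_1,\tA_2\rangle$, and its \emph{oracle version} is $W\n:=\langle A_1,A_2\rangle$.
\end{definition}

\begin{theorem}[Multivariate H\'ajek representation]\label{thm:main}
Let $m\ge4$. Suppose that, for each $k\in\{1,2\}$, one of the following conditions holds:
\begin{enumerate}[itemsep=0ex]
\item[\rm(L)] $f_k$ is Lipschitz, and
\begin{equation}\label{eq:score}
\frac1n\sum_{\bu\in\kG_k\n}\norm{\fJ_k(\bu)}\longrightarrow\int_0^1J_k(t)\,\dd t<\infty;
\end{equation}
\item[\rm(B)] $f_k$ is bounded, and $(\bu_1,\dots,\bu_m)\mapsto f_k(\fJ_k(\bu_1),\dots,\fJ_k(\bu_m))$ is continuous at Lebesgue-almost every point of $\bS_{d_k}^m$.
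\end{enumerate}
If $\mX_1$ and $\mX_2$ are independent, then
\begin{equation}\label{eq:bound}
n\Lnorm{\tW\n-W\n}\le2m\Big(\Lnorm{\tA_1-A_1}\Lnorm{\tA_2}+\Lnorm{A_1}\Lnorm{\tA_2-A_2}\Big),
\end{equation}
and the right-hand side tends to zero as $n\to\infty$. In particular, $\tW\n-W\n=o_\P(n^{-1})$.
\end{theorem}

\begin{remark}
For Lipschitz kernels and Wilcoxon scores $J_k(t)=t$, the right-hand side of \eqref{eq:bound} is at most a constant times $\sum_{k=1}^2(\E\norm{\mU_{k1}\n-\mU_{k1}}^2)^{1/2}$. Any rate for the empirical transport maps thus carries over to the representation.
\end{remark}

Projected kernels play no part in the theorem, but they describe the limit. Define
\begin{equation}\label{eq:g}
g_k(\mw,\mw'):=2\,\E f_k^*(\mw,\mw',\mY_{k3},\dots,\mY_{km}),
\end{equation}
and put $G(\mz,\mz'):=g_1(\mw_1,\mw_1')g_2(\mw_2,\mw_2')$ for $\mz=(\mw_1,\mw_2)$ and $\mz'=(\mw_1',\mw_2')$.

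\begin{corollary}[Limiting null distribution]\label{cor:null}
Under the assumptions of Theorem~\ref{thm:main},
\[
n\tW\n\rightsquigarrow\sum_v\lambda_v(\xi_v^2-1).
\]
Here the $\xi_v$ are independent standard normal variables, and the $\lambda_v$ are the eigenvalues of the kernel $\{G(\mz,\mz')+G(\mz',\mz)\}/2$ with respect to the distribution of $(\mY_{11},\mY_{21})$.
\end{corollary}

By the definition of contiguity, \eqref{eq:rep} persists under alternatives contiguous to a given null distribution, with the oracle computed from the null marginals. The local power analysis of \citet[Section~5.2]{SHDH2022} is an application of the representation, and we do not revisit it.

\subsection{Comparison of conditions}\label{sec:conditions}

Let $g_k\n$ be defined as in \eqref{eq:g}, with $\mY_{k3},\dots,\mY_{km}$ replaced by independent copies of $\mY_{k1}\n$. Theorem~5.1 of \citet{SHDH2022} concerns standard grids and nonnegative kernels, and assumes that, for $k=1,2$,
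\begin{equation}\label{eq:original}
\begin{gathered}
f_k\text{ and }g_k\text{ are Lipschitz},\qquad g_k\n\to g_k\text{ uniformly},\\
\max_{1\le i_1,\dots,i_m\le m}\E f_k(\mY_{ki_1},\dots,\mY_{ki_m})^2<\infty,\qquad0<\int_0^1J_k^2(t)\,\dd t<\infty.
\end{gathered}
\end{equation}
Step~II-2 of its proof also uses
\begin{equation}\label{eq:riemann}
\frac1n\sum_{\bu\in\kG_k\n}\norm{\fJ_k(\bu)}^2\longrightarrow\int_0^1J_k^2(t)\,\dd t,
\end{equation}
which is presented there as a consequence of the continuity and square-integrability of $J_k$. That implication fails, because $J_k$ may have tall narrow peaks at the grid radii. In fact, Example~\ref{ex:spikes} satisfies \eqref{eq:original} while $|\tW\n|\to\infty$ in probability. Some control of the scores on the grid is therefore unavoidable, and the next result shows that \eqref{eq:score} asks for little.

\begin{proposition}\label{prop:scores}
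Condition \eqref{eq:score} holds in each of the following cases:
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
\item\label{sc:second} the left-hand side of \eqref{eq:riemann} is bounded in $n$;
\item\label{sc:mono} the grids are standard, and $J_k$ is bounded above by a nondecreasing integrable function;
\item\label{sc:dcov} $f_k$ is the distance covariance kernel, $J_k$ is integrable, and $g_k\n\to g_k$ uniformly.
\end{enumerate}
\end{proposition}

By \ref{sc:second}, case (L) contains everything that the original proof covers, and it needs neither the conditions on $g_k$ and $g_k\n$ nor any second moment. Part \ref{sc:mono} includes the sign, Wilcoxon, and normal scores. By \ref{sc:dcov}, the original statement holds exactly as printed for distance covariance, the only unbounded kernel in \citet[Example~2.1]{SHDH2022}. By case (B), it also holds as printed for all bounded kernels.

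Theorem~5.2 of \citet{SHDH2022} assumes instead that $f_k$ is bounded and almost everywhere continuous, without naming the measure. Its proof, by dominated convergence, needs the distribution of $(\mY_{k1},\dots,\mY_{km})$. With this reading the assumption implies (B), since $\fJ_k$ is continuous away from the origin. Lebesgue measure on $(\R^{d_k})^m$ can be used when $\mY_{k1}$ has a density, as it does for Wilcoxon and normal scores, but not in general; see Example~\ref{ex:sign}.

\section{Conclusion}

The H\'ajek representation of rank-based GSCs has two separate sources. The rate $n^{-1}$ is due to the sign changes built into a GSC and holds for any exchangeable input. Optimal transport only has to provide a consistent, exchangeable assignment of the observations to the grid. The same proof therefore applies to any other notion of multivariate ranks that assigns the observations bijectively to a grid and satisfies Proposition~\ref{prop:ranks}.

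\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:gsc}}

\subsubsection{Proof of Lemma~\ref{lem:key}}\label{pf:key}

\begin{proof}
By independence,
\[
\E\langle A,B\rangle^2=\frac1{(n)_m^2}\sum_{\bi,\bj\in I^n_m}\E[A(\bi)A(\bj)]\;\E[B(\bi)B(\bj)].
\]
Suppose that neither $j_1$ nor $j_4$ occurs in $\bi$. Interchanging the labels $j_1$ and $j_4$ then leaves $A(\bi)$ unchanged and reverses the sign of $A(\bj)$, so exchangeability gives $\E[A(\bi)A(\bj)]=0$. The same is true if neither $j_2$ nor $j_3$ occurs in $\bi$.

A nonzero term thus requires that one of $j_1,j_4$ and one of $j_2,j_3$ occur in $\bi$. For each $\bi$, the proportion of such $\bj$ is at most $4m(m-1)/\{n(n-1)\}\le4m^2/n^2$. By the Cauchy--Schwarz inequality, every term is at most $\Lnorm{A}^2\Lnorm{B}^2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ranks}}

\subsubsection{Proof of Proposition~\ref{prop:ranks}}\label{pf:ranks}

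\begin{proof}
\ref{ranks:exch} The tuple $(\mU_1\n,\dots,\mU_n\n)$ maximizes $\sum_i\mX_i^\top\mv_i$ over all orderings $(\mv_1,\dots,\mv_n)$ of the grid. Two orderings tie only if the data lie in a hyperplane of $(\R^d)^n$, which has probability zero. Hence the maximizer is almost surely unique, and permuting the data permutes the pairs $(\mU_i,\mU_i\n)$ in the same way.

\ref{ranks:conv} Almost surely, the empirical distribution of the pairs $(\mX_i,\mU_i)$ converges weakly to their common distribution. Fix an outcome for which it does. The empirical distributions of the triples $(\mX_i,\mU_i,\mU_i\n)$ are then tight. Let $(\mX,\mU,\mV)$ be distributed according to any subsequential limit, so that $\mX\sim\P$, $\mU=\fF_\pm(\mX)$, and $\mV\sim\Unif_d$. By optimality, the sets $\{(\mX_i,\mU_i\n):i\le n\}$ are cyclically monotone. Along the subsequence, every point in the support of $(\mX,\mV)$ is a limit of points of these sets, so this support is cyclically monotone too. McCann's theorem gives $\mV=\fF_\pm(\mX)=\mU$. As the limit was arbitrary and the unit ball is bounded, $n^{-1}\sum_i\norm{\mU_i\n-\mU_i}\to0$. Now take expectations, using bounded convergence and \ref{ranks:exch}.
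\end{proof}

\subsection{Proofs for Section~\ref{sec:rep}}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
The first step treats a single entry of each array, and the second applies Lemma~\ref{lem:key}.

\medskip
{\bf Step I.} We show that $\Lnorm{A_k}<\infty$ and $\Lnorm{\tA_k-A_k}\to0$. Drop the index $k$ and let $\bi=(1,\dots,m)$. Under either condition, the map $(\bu_1,\dots,\bu_m)\mapsto f^*(\fJ(\bu_1),\dots,\fJ(\bu_m))$ is almost everywhere continuous. By Proposition~\ref{prop:ranks}\ref{ranks:conv} and the continuous mapping theorem, $\tA(\bi)\to A(\bi)$ in probability. By Vitali's theorem, it remains to check that $\tA(\bi)^2$ is uniformly integrable. This is clear under (B).

Under (L), let $L$ be a Lipschitz constant of $f$. Pairing the four terms of $f^*$ in two ways shows that $|f^*|$ is bounded both by $2\sqrt2L\norm{\mw_1-\mw_4}$ and by $2\sqrt2L\norm{\mw_2-\mw_3}$. Hence
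\[
\tA(\bi)^2\le8L^2\big(\norm{\mY_1\n}+\norm{\mY_4\n}\big)\big(\norm{\mY_2\n}+\norm{\mY_3\n}\big).
\]
Each of the four products on the right is distributed as $Z_n:=\norm{\mY_1\n}\norm{\mY_2\n}$, which converges in probability to $Z:=\norm{\mY_1}\norm{\mY_2}$. Since $\mU_1\n$ and $\mU_2\n$ are two draws without replacement from the grid, \eqref{eq:score} yields
\[
\E Z_n\le\frac1{n(n-1)}\Big(\sum_{\bu\in\kG\n}\norm{\fJ(\bu)}\Big)^2\longrightarrow\Big(\int_0^1J(t)\,\dd t\Big)^2=\E Z.
\]
Therefore $\E|Z_n-Z|=\E Z_n-\E Z+2\E(Z-Z_n)_+\to0$ by dominated convergence. Thus $Z_n$ is uniformly integrable, and so is $\tA(\bi)^2$.

\medskip
{\bf Step II.} The arrays $A_k$, $\tA_k$, and $\tA_k-A_k$ are alternating, are exchangeable by Proposition~\ref{prop:ranks}\ref{ranks:exch}, and depend only on the $k$th marginal sample. The two samples are independent, so Lemma~\ref{lem:key} applies to both terms of
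\[
\tW\n-W\n=\langle\tA_1-A_1,\tA_2\rangle+\langle A_1,\tA_2-A_2\rangle.
\]
This proves \eqref{eq:bound}, whose right-hand side tends to zero by Step~I.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:null}}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to treat $W\n$. This is a U-statistic whose kernel $h$, the symmetrization of $f_1^*f_2^*$, is square-integrable. Let $h_1$ and $h_2$ be the conditional expectations of $h$ given one and two arguments.

The conditional expectation of $f_k^*(\mY_{k1},\dots,\mY_{km})$ given at most two of its arguments vanishes unless these are $\mY_{ka}$ and $\mY_{kb}$ with $a\in\{1,4\}$ and $b\in\{2,3\}$. In that case it equals $\pm g_k(\mY_{ka},\mY_{kb})/2$, with a sign that does not depend on $k$. As the two samples are independent, we obtain $h_1=0$ and
\[
\binom m2h_2(\mz,\mz')=\frac12\{G(\mz,\mz')+G(\mz',\mz)\}.
\]
For a U-statistic with square-integrable kernel and $h_1=0$, $n$ times the statistic converges in distribution to $\sum_v\lambda_v(\xi_v^2-1)$, where the $\lambda_v$ are the eigenvalues of $\binom m2h_2$ \citep[Section~5.5.2]{Serfling1980}. If $h_2=0$, the variance of the statistic is $O(n^{-3})$ and the limit is zero.
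\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:scores}}

\begin{proof}
Drop the index $k$. Condition \eqref{eq:score} says that $\E\norm{\mY_1\n}\to\E\norm{\mY_1}<\infty$. Since $\mY_1\n\rightsquigarrow\mY_1$, it holds whenever $\norm{\mY_1\n}$ is uniformly integrable. This proves \ref{sc:second}.

For \ref{sc:mono}, let $\bar J$ be the majorant and $K>\bar J(1/2)$. The function $\bar J_K:=\bar J\,\ind(\bar J>K)$ is nondecreasing, so
\[
\E\big[\norm{\mY_1\n}\ind(\norm{\mY_1\n}>K)\big]\le\frac1{n_R}\sum_{r=1}^{n_R}\bar J_K\Big(\frac r{n_R+1}\Big)\le2\int_0^1\bar J_K(t)\,\dd t.
\]
The last integral tends to zero as $K\to\infty$.

For \ref{sc:dcov}, we have
\[
g(\mw,\mw')=\norm{\mw-\mw'}-\E\norm{\mw-\mY_1}-\E\norm{\mw'-\mY_1}+\E\norm{\mY_1-\mY_2}.
\]
For a unit vector $\me$ and $t>0$, the quantity $\norm{t\me-\mY_1}+\norm{t\me+\mY_1}-2t$ lies in $[0,2\norm{\mY_1}]$ and tends to zero as $t\to\infty$. Hence $g(t\me,-t\me)-g(\bm0,\bm0)\to2\E\norm{\mY_1}$. The same holds for $g\n$ and $\mY_1\n$, and so $\big|\E\norm{\mY_1\n}-\E\norm{\mY_1}\big|\le\sup|g\n-g|\to0$.
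\end{proof}

\section{Auxiliary results}\label{app:aux}

The examples below support the discussion in Section~\ref{sec:conditions} and are not used in any proof. In both, $m=4$, $d_1=d_2=2$, and $\mX_1$ is independent of $\mX_2$. We take $n$ large and use standard grids with $n_S=2\lfloor n^{1/3}\rfloor$, $n_R=\lfloor n/n_S\rfloor$, and rays at the multiples of the angle $2\pi/n_S$.

\begin{example}[Condition \eqref{eq:original} does not imply \eqref{eq:rep}]\label{ex:spikes}
Let $J_2(t)=t$. Let $J_1$ be a sum of triangular peaks, one of height $4^{N^2}$ at $N/(N+1)$ for each $N\ge1$. Choose their supports disjoint, contained in $(1/4,1)$, and so short that $\int_0^1J_1^2(t)\,\dd t<\infty$. For $\mw=(x,y)$, define the odd Lipschitz functions
\[
\ell(\mw):=\operatorname{sign}(x)\big(\sqrt{|x|}-1-|y|\big)_+\qquad\text{and}\qquad s(\mw):=\sin x.
\]
The function $\varphi(\mw,\mw'):=|\ell(\mw)+\ell(\mw')|-|\ell(\mw)-\ell(\mw')|$ is odd in each argument and has absolute value $2\min\{|\ell(\mw)|,|\ell(\mw')|\}$. Consider the nonnegative Lipschitz kernels
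\[
f_1:=\varphi(\mw_1,\mw_2)+2|\ell(\mw_1)|\qquad\text{and}\qquad f_2:=1+s(\mw_1)s(\mw_2).
\]
Both $\mY_{11}\n$ and $\mY_{11}$ are symmetric about the origin, so $g_1\n=g_1=2\varphi$. The average $\bar s$ of $s$ over the grid tends to zero, so $g_2\n=2\{s(\mw)-\bar s\}\{s(\mw')-\bar s\}$ converges uniformly to $g_2=2s(\mw)s(\mw')$. The kernels have finite second moments because they are Lipschitz and the scores are square-integrable. Thus \eqref{eq:original} holds.

Write $s_i:=s(\mY_{2i}\n)$ and $N:=n_R$, so that $n\le N(N+1)$. Since $\tA_2$ is alternating,
\[
\tW\n=\frac4{(n)_4}\sum_{\bi\in I^n_4}\varphi(\mY\n_{1i_1},\mY\n_{1i_2})(s_{i_1}-s_{i_4})(s_{i_2}-s_{i_3}).
\]
Let $a$ and $b$ be the labels for which $\mY_{1a}\n=-\mY_{1b}\n=(4^{N^2},0)$. At these two points, $\ell=\pm(2^{N^2}-1)$. At the other scored points of the outermost circle, $|y|\ge4^{N^2}\sin(2\pi/n_S)\ge\sqrt{|x|}$ and so $\ell=0$. The remaining grid points have norm less than $(N-1)/N$, and their scored versions satisfy $|\ell|\le2^{(N-1)^2}$. Hence the factor $\varphi$ equals $-2(2^{N^2}-1)$ if $\{i_1,i_2\}=\{a,b\}$, and is at most $2\cdot2^{(N-1)^2}=o(2^{N^2}/n^2)$ in absolute value otherwise. Averaging over $i_3$ and $i_4$, and using $\bar s\to0$, we find
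\[
\tW\n=-\frac{16\cdot2^{N^2}}{n^2}\,\{s_as_b+o(1)\}.
\]
The pair $(a,b)$ is independent of the second sample, so $s_as_b\rightsquigarrow s(\mU_{21})s(\mU_{22})$, which is almost surely nonzero. Therefore $|\tW\n|\to\infty$ in probability, whereas $W\n=O_\P(n^{-1})$ by Lemma~\ref{lem:key}.
\end{example}

\begin{example}[Lebesgue-almost everywhere continuity of $f_k$ does not suffice]\label{ex:sign}
Take the sign scores $J_1=J_2\equiv1$. Let $H$ be the open right half-plane, and let $S$ be the countable set of unit vectors in $H$ that are directions of grid points for some $n$. The bounded kernels $f_k:=\ind(\mw_1,\mw_2\in S)$ vanish outside a closed Lebesgue-null set, so they are Lebesgue-almost everywhere continuous. Their oracle statistic is zero almost surely. The rank statistic, however, is unchanged when $S$ is replaced with $H$, and the resulting kernels satisfy (B). For these kernels, $g_k(\mw,\mw')=\epsilon(\mw)\epsilon(\mw')/2$ with $\epsilon(\mw):=2\,\ind(\mw\in H)-1$. Corollary~\ref{cor:null} gives $n\tW\n\rightsquigarrow(\xi_1^2-1)/4$, so \eqref{eq:rep} fails for the kernels $f_k$.
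\end{example}

\end{document}
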